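\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Noise Makes Alternating Minimization for Unitary Dictionary Learning Globally Convergent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unitary sparsifying transforms are commonly learned by alternating two cheap steps: keeping the $s$ largest coefficients of each signal, and computing a singular value decomposition. Existing recovery guarantees for this algorithm are local, and noise only weakens them. We show that noise can instead remove the need for a good initialization. Consider $s$-sparse standard Gaussian coefficients in a large dimension $n$, with $s$ proportional to $n$, observed in Gaussian noise of variance $\sigma^2$. If $\sigma^2\log(n/s)$ exceeds an absolute constant, the expected objective has no spurious local minima, and the unmodified algorithm consistently recovers the whole transform from almost every initialization. With fresh samples in each iteration, it succeeds in polynomial time from every initialization. If $\sigma^2\log(n/s)$ is below another absolute constant, spurious attracting minima exist. Thus any fixed noise level yields global convergence at a sufficiently small linear sparsity, and the order of the required noise is sharp.
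\end{abstract}

\section{Introduction}

Sparse models learned from data are used throughout signal and image processing. Unitary models are especially convenient, because both of their learning steps have closed forms \cite{rb}. Given training signals as the columns of $P\in\R^{n\times N}$, one solves
\begin{equation}\label{eq:prob}
\min_{W,Z}\ \|WP-Z\|_F^2\quad\text{s.t.}\quad W^TW=\Id,\quad \|Z_{(\cdot,j)}\|_0\le s\ \ \forall j .
\end{equation}
Let $H_s$ retain the $s$ entries of largest magnitude in a vector, or in each column of a matrix. Let $\polar(U\Sigma V^T)=UV^T$ be the orthogonal factor given by the singular value decomposition. Exact minimization over $Z$ and $W$ in turn gives the following method.

\medskip
\noindent\textbf{Algorithm 1.} Given $P$, $s$ and $W^0$, compute for $t=1,2,\dots$
\[
Z^t=H_s(W^{t-1}P),\qquad W^t=\polar(Z^tP^T).
\]

Ravishankar, Ma and Needell \cite{rmn18,rmn20} proved that Algorithm~1 converges linearly to the generating transform when started close to it. They found experimentally that the starting point hardly matters, and left the analysis of this behavior open. Their proof begins by recovering the supports of the coefficients, so it also requires any noise to be small. The guarantee of Liang et al.\ \cite{liang} for a fixed-threshold variant is likewise local, as are the results for noisy overcomplete models in \cite{gjb,schnass}.

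Global guarantees are known for other methods, several of which extract one atom at a time \cite{sww,sqw,bjs,iar}. On the full orthogonal group, Boumal \cite{boumal} and Jin \cite{jin} proved that the $\ell_4$ surrogate of Zhai et al.\ \cite{zhai} has no spurious local optima. We know of no published result of this kind for Problem~\eqref{eq:prob} or for Algorithm~1.

Here we determine, up to a constant factor, the noise levels at which Algorithm~1 is globally convergent. Global convergence holds when the noise is \emph{large} enough. The reason is that $H_s$ sets its own threshold. On nearly clean data this threshold becomes small once most atoms are found, and the remaining rows can lock into an incorrect pattern of zeros. Noise keeps the threshold high, which makes every incorrect fixed point unstable. This differs from the use of random perturbations to leave saddle points or minima \cite{ge,zhou}: the noise is part of the data and changes the limiting objective itself.

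Our escape direction is the largest-entry rotation used for the $\ell_4$ norm in \cite{jin}; see also \cite{boumal}. The main new difficulty is that $H_s$ couples all $n$ rows through an order statistic. The curvature to be detected can be as small as $1/n$, and individual coupling terms have the same order. We show that these terms cancel by rotation invariance.

\section{Convergence Analysis}

\subsection{Notation}

We write $O(n)$ for the orthogonal group and $\cB$ for the signed permutation matrices. The symmetric and skew parts of a matrix are $\sym$ and $\skw$. Gradients and Hessians on $O(n)$ refer to derivatives along the geodesics $Qe^{\alpha A}$, with $A$ skew. The letter $g$ denotes a standard normal variable. Put
\[
\theta=\frac sn,\qquad \kappa=\frac{s(n-s)}{n(n-1)}\le\theta,
\]
and define $\zeta_\theta$ by $\Prob(g^2>\zeta_\theta)=\theta$. For $\theta\le1/4$ we have $\zeta_\theta>1$, and $\zeta_\theta$ is within absolute constant factors of $\log(1/\theta)$. Unless called absolute, the positive constants $c,C$ may depend on the parameters $\theta_0,\sigma$ below, and on nothing else.

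\subsection{Assumptions}

Fix $\theta_0>0$ and $\sigma>0$.
\begin{enumerate}[label=$(A_{\arabic*})$]
\item \textbf{Generative model:} There is $W^*\in O(n)$ such that the columns of $W^*P$ are independent copies of $x=z+\sigma\mathbf g$, where $\mathbf g\sim\mathcal N(0,\Id)$ is independent of $z$.
\item \textbf{Coefficients:} The support of $z$ is a uniformly random set of size $s$, with indicator vector $b$. The nonzero entries are independent standard normals.
\item \textbf{Linear sparsity:} $\theta_0\le\theta\le1/4$ and $n\ge n_0(\theta_0,\sigma)$.
\item \textbf{Noise floor:} $\sigma^2\zeta_\theta\ge12$.
\end{enumerate}
Up to scaling, $(A_2)$ is the coefficient model of the experiments in \cite{rmn18}. Assumption $(A_4)$ replaces the usual assumption on the initialization. The quantity $\sigma^2\zeta_\theta$ is the squared magnitude that the noise alone exceeds in a fraction $\theta$ of the coordinates. For every $\sigma>0$, the assumption holds at all sufficiently small $\theta$. For $\theta=0.1$ it holds when $\sigma^2\ge4.5$. We have not optimized the constant $12$.

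Put $Q=WW^{*T}$ and define
\[
F(Q)=\E\|H_s(Qx)\|_2^2,\qquad M(Q)=\E[H_s(Qx)x^T],\qquad \Phi(Q)=\polar(M(Q)).
\]
After minimization over $Z$, the expected objective of \eqref{eq:prob} per signal is $\E\|x\|_2^2-F(Q)$. We therefore maximize $F$, and recovery means $Q\in\cB$. Algorithm~1 iterates $\Phi$ with $M$ replaced by its sample average. We call $Q^t=\Phi(Q^{t-1})$ the \emph{population iteration}.

\subsection{Main Results}

\begin{theorem}\label{thm:land}
Under $(A_1)$--$(A_4)$, the local maximizers of $F$ on $O(n)$ are exactly the signed permutations. The Hessian is negative definite at these points and has a positive eigenvalue at every other critical point.
\end{theorem}

The next theorem concerns Algorithm~1 exactly as stated, with the same data in all iterations.

\begin{theorem}\label{thm:glob}
Under $(A_1)$--$(A_4)$, the following holds for Haar-almost every $W^0\in O(n)$ and for Lebesgue-almost every $W^0\in\R^{n\times n}$. There is $\Pi\in\cB$ such that the population iterates $W^t_\infty=Q^tW^*$ satisfy
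\[
\limsup_{t\to\infty}\|W^t_\infty-\Pi W^*\|_F^{1/t}\le1-c .
\]
The iterates $W^t_N$ of Algorithm~1 on the first $N$ signals satisfy $\sup_t\|W^t_N-W^t_\infty\|_F\to0$ almost surely as $N\to\infty$.
\end{theorem}

This covers initializations with Gaussian or uniform entries. It also covers the identity and the discrete cosine transform when $W^*$ is Haar distributed. If the signals arrive in a stream, the exceptional set disappears and the bounds are polynomial.

\begin{theorem}\label{thm:poly}
There is an absolute constant $C_*$ with the following property. Assume $(A_1)$--$(A_4)$, and run Algorithm~1 with $N\ge n^{C_*}$ fresh signals in each iteration. For every $W^0\in O(n)$, with probability at least $1-N^{-0.01}$,
\[
\min_{\Pi\in\cB}\|W^{2N}-\Pi W^*\|_F\le N^{-0.49}.
\]
\end{theorem}

Finally, $(A_4)$ is necessary up to the value of its constant.

\begin{theorem}\label{thm:trap}
There is an absolute constant $c_*>0$ such that, under $(A_1)$--$(A_3)$ and $\sigma^2\zeta_\theta\le c_*$, the function $F$ has a strict local maximizer at Frobenius distance at least $2$ from $\cB$. The population iteration converges to it from an open set of initializations.
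\end{theorem}

We first study an objective with a fixed threshold, then compare it with $F$, and then prove the four theorems.

\subsection{Preliminaries}

\emph{The iteration.} The function $F$ is convex on $\R^{n\times n}$ and invariant under multiplication by $\cB$ on either side. For invertible $Q$, the law of $Qx$ is a finite mixture of nondegenerate Gaussians. Differentiating its density shows that $F$ is real analytic there, with derivatives of order at most three bounded by $n^{O(1)}$ near $O(n)$. If $T$ is the set of coordinates that $H_s$ selects from $Qx$, then
\begin{equation}\label{eq:conv}
F(Q+\Delta)\ge F(Q)+2\langle M(Q),\Delta\rangle+\E\|(\Delta x)_T\|_2^2 .
\end{equation}
Hence the Euclidean derivatives satisfy $\nabla F=2M$ and $\nabla^2F\succ0$ at every invertible $Q$.

For $Q\in O(n)$, put $S=\sym(Q^TM(Q))$ and define self-adjoint operators on skew matrices by
\[
\cS A=\tfrac12(AS+SA),\qquad \cH A=\skw\big(Q^T\,DM(Q)[QA]\big).
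\]
Then $\cH\succ0$, and the Hessian of $F$ on $O(n)$ is $2(\cH-\cS)$. A critical point with $S\succ0$ is a fixed point of $\Phi$. Differentiating the identity $\skw(\Phi^TM)=0$ at such a point gives
\begin{equation}\label{eq:jac}
D\Phi=\cS^{-1}\cH .
\end{equation}

\emph{A fixed threshold.} For $\tau>0$, let $f_\tau(y)=s\tau+\sum_k(y_k^2-\tau)_+$, and put $F_\tau(Q)=\E f_\tau(Qx)$ and $R_\tau=F_\tau-F$. Given $b$, the coordinate $(Qx)_k$ is Gaussian with variance $v_k=\sum_l(\sigma^2+b_l)Q_{kl}^2$. Therefore
\[
F_\tau=s\tau+\sum_k\E\phi(v_k),\qquad \phi(v)=\E(vg^2-\tau)_+,\qquad
\phi''(v)=\frac{\tau^{3/2}e^{-\tau/(2v)}}{\sqrt{2\pi}\,v^{5/2}} .
\]
Let $p(v)=\Prob(vg^2>\tau)$. For $Q\in O(n)$, define $\tau(Q)$ by $\sum_k\E p(v_k)=s$. Since $\sigma^2\le v_k\le\sigma^2+1$, we have $\tau(Q)\ge\sigma^2\zeta_\theta$.

Call $\tau$ \emph{admissible} for $Q$ if $|\sum_k\E p(v_k)-s|\le\sqrt n$. Admissible thresholds lie in $[c,C]$. If $Q'\in O(n)$ and $Q'-Q$ has rank at most $8$, the two conditional covariances differ by at most $16$ in nuclear norm. Then $\sum_k|v_k-v_k'|\le16$, so $\tau(Q)$ is admissible for $Q'$.

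Put $m_{kl}=\E[b_l\phi'(v_k)]$. Exchanging the indices $j$ and $l$ in the support gives, for $Q\in O(n)$,
\begin{equation}\label{eq:swap}
m_{kj}-m_{kl}=\kappa\int_{Q_{kl}^2}^{Q_{kj}^2}\E\phi''(\sigma^2+y+\Omega)\,dy .
\end{equation}
Here $\Omega$ is the sum of $s-1$ of the other $n-2$ squared entries of row $k$, chosen uniformly. In particular, $\E\Omega\le(s-1)/(n-2)\le\theta$.

\emph{The pivot curve.} Let $Q\in O(n)$ and $Q_{ij}=a_0\in(0,1)$. A negative entry is handled by first changing the sign of its row. Define unit vectors $u\perp e_i$ and $r\perp e_j$ by
\[
Qe_j=a_0e_i+\sqrt{1-a_0^2}\,u,\qquad Q^Te_i=a_0e_j+\sqrt{1-a_0^2}\,r .
\]
The matrices
\begin{equation}\label{eq:curve}
Q(a)=a(e_ie_j^T-ur^T)+\sqrt{1-a^2}\,(e_ir^T+ue_j^T)+Q(\Id-e_je_j^T-rr^T)
\end{equation}
are orthogonal, and $Q(a_0)=Q$. The last term vanishes in row $i$ and column $j$. Dots denote derivatives in $a$ at $a_0$, and from now on we write $a$ for $a_0$. Under the substitution $a=\cos\alpha$, the curve is a geodesic with generator $e_jr^T-re_j^T$, and
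\begin{equation}\label{eq:angle}
\partial_\alpha^2F-\cot\alpha\;\partial_\alpha F=(1-a^2)\ddot F .
\end{equation}
The same identity holds for $R_\tau$.

\subsection{Curvature at a Fixed Threshold}

\begin{lemma}\label{lem:sep}
Assume $(A_1)$--$(A_4)$ and let $\tau=\tau(Q)$. If $Q_{ij}=a\in(0,1)$ has the largest magnitude in its row and in its column, then $\ddot F_\tau\ge ca^2$.
\end{lemma}

\begin{proof}
We have $\tau\ge12$, and so $(\log\phi'')'(v)=(\tau-5v)/(2v^2)\ge-25/(8\tau)\ge-25/96$. Thus
\begin{equation}\label{eq:mono}
\phi''(v)\le1.3\,\phi''(v')\qquad(v\le v'\le v+1).
\end{equation}
The function $\psi(v)=e^{-\tau/(2v)}$ is increasing and dominates $p$. Its Lipschitz constant is $8/(e^2\tau)<1/11$. Since $\E v_k=\sigma^2+\theta$, the definition of $\tau(Q)$ gives $\theta\le\psi(\sigma^2)+\theta/11$. For $v\ge\sigma^2$ and $\Omega$ as in \eqref{eq:swap}, it follows that
\[
\E\psi(v+\Omega)\le\psi(v)+\theta/11\le1.1\,\psi(v).
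\]
As $v^{-5/2}$ is decreasing,
\begin{equation}\label{eq:back}
\E\phi''(v+\Omega)\le1.1\,\phi''(v).
\end{equation}

Differentiating the squared entries of \eqref{eq:curve} twice gives
\[
\ddot F_\tau=2\sum_lr_l^2(m_{ij}-m_{il})-2\sum_{k,l}u_k^2r_l^2(m_{kj}-m_{kl})+\sum_k\E[\phi''(v_k)\dot v_k^2].
\]
Let $\phi_0\ge c$ be the minimum of $\phi''$ on $[\sigma^2+a^2,\sigma^2+1]$. The first sum is nonnegative by \eqref{eq:swap}. In the second, $Q_{kj}^2\le a^2$, so \eqref{eq:swap}, \eqref{eq:back} and \eqref{eq:mono} give $m_{kj}-m_{kl}\le1.43\,\kappa a^2\phi_0$.

In the third sum, keep only $k=i$ and the event $b_j=1$. On that event $v_i\ge\sigma^2+a^2$. Since $\dot v_i=2a(b_j-\sum_lr_l^2b_l)$, Jensen's inequality bounds the sum below by
\[
4a^2\phi_0\,\theta\Big(\frac{n-s}{n-1}\Big)^2\ge3\kappa a^2\phi_0 .
\]
Altogether, $\ddot F_\tau\ge0.14\,\kappa a^2\phi_0$.
\end{proof}

\subsection{From a Fixed Threshold to the $s$ Largest Entries}

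This subsection uses only $(A_1)$--$(A_3)$. Let $\tau$ be admissible for $Q\in O(n)$. Split the noise into two independent halves and write
\[
Y=Qx=\mu+\tfrac{\sigma}{\sqrt2}\mathbf g',\qquad \mu\mid b\sim\mathcal N(0,\Gamma),\qquad
\Gamma=\tfrac{\sigma^2}{2}\Id+Q\,\mathrm{diag}(b)\,Q^T .
\]
Then $R_\tau=\E G(\mu)$, where $G(\mu)=\E[f_\tau(Y)-\|H_s(Y)\|_2^2\mid\mu]$. We first show that $G$ essentially depends on a bounded number of linear statistics. The argument is a Fourier expansion of Edgeworth type \cite{petrov}.

\begin{lemma}\label{lem:sur}
There exist an even smooth function $h:\R\to\R^{21}$, a vector $\bar h$, a number $\rho\in[c,C]$, and a smooth function $\mathcal E:\R^{21}\to\R$, with $\|h\|_{C^9}\le C$ and $\|\mathcal E\|_{C^8}\le n^{-1/4}$, such that the following holds. Put
\[
U=\frac1{\sqrt n}\sum_k\big(h(\mu_k)-\bar h\big),\qquad \Psi(U)=\frac{U_1^2}{2\rho}+\mathcal E(U).
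\]
Then $\Prob(\|U\|_2>y)\le Ce^{-cy^2}$, and $G(\mu)-\Psi(U)$ is within $n^{-2}$ of a constant in $L^2$.
\end{lemma}

\begin{proof}
Let $J_\lambda=\#\{k:Y_k^2>\lambda\}$. Since $\|H_s(Y)\|_2^2=\int_0^\infty\min(J_\lambda,s)\,d\lambda$,
\begin{equation}\label{eq:layer}
f_\tau(Y)-\|H_s(Y)\|_2^2=\frac12\int_0^\infty\Big(|J_\lambda-s|+\sgn(\lambda-\tau)(J_\lambda-s)\Big)d\lambda .
\end{equation}
Given $\mu$, the count $J_\lambda$ is a sum of independent Bernoulli variables with means $\pi_\lambda(\mu_k)$, where $\pi_\lambda(y)=\Prob((y+\sigma g/\sqrt2)^2>\lambda)$. Taylor expansion at $(\omega,\lambda)=(0,\tau)$ gives, uniformly in $y$,
\[
\log\big(1+(e^{\ii\omega}-1)\pi_\lambda(y)\big)
=\ii\omega\Big[\sum_{d+d'\le5}(\ii\omega)^d(\lambda-\tau)^{d'}h_{dd'}(y)+O\big((|\omega|+|\lambda-\tau|)^6\big)\Big].
\]
The $21$ coefficients are real and even, and they and their derivatives are bounded. They form $h$, with first coordinate $h_{00}=\pi_\tau$. Also $h_{01}=\partial_\tau\pi_\tau$ and $h_{10}=\pi_\tau(1-\pi_\tau)/2$. Take $\bar h_{00}=\theta$, and take $\bar h_{dd'}=n^{-1}\sum_k\E h_{dd'}(\mu_k)$ for the other coordinates. The numbers $\rho=-\bar h_{01}$ and $\nu=2\bar h_{10}$ lie in $[c,C]$.

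\emph{Concentration.} The vector $U$ is a $C$-Lipschitz function of $\mu$, so Gaussian concentration applies given $b$. Exchanging one support index changes the diagonal of $\Gamma$ by at most $2$ in $\ell_1$. It thus changes $\E[U\mid b]$ by at most $Cn^{-1/2}$. Azuma's inequality for the $s$ successive draws of the support now gives the tail bound, because $\|\E U\|_2\le1$ by admissibility.

\emph{Expansion.} Let $K=n^\epsilon$, with $\epsilon$ a small absolute constant, and suppose $\|U\|_2\le2K$. Put $\lambda=\tau+\eta/\sqrt n$ and $X_\eta=(J_\lambda-s)/\sqrt n$. For $|\xi|\le K$ and $|\eta|\le K^2$, summing the Taylor expansion gives
\begin{align}
\log\E[e^{\ii\xi X_\eta}\mid\mu]&=\ii\xi\big[\Theta(\xi,\eta,U)+O(K^{12}n^{-5/2})\big],\label{eq:cf}\\
\Theta&=U_1-\rho\eta+\ii\xi\nu/2+n^{-1/2}\mathsf p(\ii\xi,\eta,U).\nonumber
\end{align}
Here $\mathsf p$ is a real polynomial of bounded degree with bounded coefficients. Letting $\xi\to0$ shows that $\E[X_\eta\mid\mu]=\Theta(0,\eta,U)+O(K^{12}n^{-5/2})$.

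By monotonicity of $J_\lambda$, the part of \eqref{eq:layer} with $|\eta|>K^2$ vanishes unless $X_{K^2}>0$ or $X_{-K^2}<0$. By Hoeffding's inequality, this has conditional probability at most $2e^{-cK^4}$. That part is always at most $s\tau+\|Y\|_2^2$, so it is negligible in $L^2$. What remains of $G$ is
\[
\frac12\int_{-K^2}^{K^2}\E\big[\,|X_\eta|+\sgn(\eta)X_\eta\mid\mu\big]\,d\eta .
\]
Since $\sqrt nX_\eta$ is an integer, the Fej\'er kernel identity gives
\[
|X_\eta|=\frac1{2\pi}\int_{|\xi|\le\pi\sqrt n}\frac{1-\cos(\xi X_\eta)}{n(1-\cos(\xi/\sqrt n))}\,d\xi .
\]
The conditional variance of $J_\lambda$ is at least $cn$. Hence the conditional characteristic function is at most $e^{-c\xi^2}$ in modulus on this range. The range $|\xi|>K$ thus contributes a constant plus a negligible error. The range $|\xi|<n^{-10}$ contributes $O(n^{-9})$. Inserting \eqref{eq:cf} in the rest costs $O(K^{14}n^{-5/2}\log n)$. Up to these errors and a constant, $G(\mu)$ equals
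\[
\widetilde\Psi(U)=\frac12\int_{-K^2}^{K^2}\Big[\frac1{2\pi}\int_{n^{-10}\le|\xi|\le K}
\frac{1-\mathrm{Re}\,e^{\ii\xi\Theta}}{n(1-\cos(\xi/\sqrt n))}\,d\xi+\sgn(\eta)\Theta(0,\eta,U)\Big]d\eta .
\]

\emph{The leading term.} In this formula, delete $\mathsf p$, replace the denominator by $\xi^2/2$, and extend the inner integral to $\R$. Differentiation under the integral shows that, up to an additive constant, these changes have $C^8$ norm at most $n^{-1/2}K^{O(1)}$ on $\|U\|_2\le2K$. With $X=U_1+\sqrt\nu g$, the resulting function is
\[
\frac12\,\E_g\int_{-K^2}^{K^2}\big[\,|X-\rho\eta|+\sgn(\eta)(X-\rho\eta)\big]d\eta .
\]
Half of this integral equals $X^2/(2\rho)$ whenever $|X|\le\rho K^2$. So the function is $(U_1^2+\nu)/(2\rho)$, up to a Gaussian tail that is negligible in $C^8$.

Define $\mathcal E$ by subtracting $U_1^2/(2\rho)$ and the constants from $\widetilde\Psi$, and multiplying by a smooth cutoff that equals $1$ for $\|U\|_2\le K$ and $0$ for $\|U\|_2\ge2K$. The event $\|U\|_2>K$ has probability at most $Ce^{-cK^2}$. All quantities involved have polynomially bounded fourth moments, so this event is negligible in $L^2$. A sufficiently small $\epsilon$ gives the stated bounds.
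\end{proof}

\begin{lemma}\label{lem:comp}
Let $\tau$ be admissible for $Q\in O(n)$.
\begin{enumerate}[label=(\alph*)]
\item If $A$ is any matrix of rank at most $8$ with $\|A\|_2\le1$, then the derivatives of $R_\tau(Qe^{\alpha A})$ of orders $1$ to $4$ at $\alpha=0$ have magnitude at most $Cn^{-1/2}$.
\item Suppose that $0<Q_{ij}=a\le n^{-1/6}$, and that every entry of $Q$ is either $\pm1$ or at most $a$ in magnitude. Then $|\ddot R_\tau|\le Cn^{-1/6}a^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi(\mu)=\Psi(U)$. We keep the functions $G$ and $\chi$ fixed while the conditional covariance $\Gamma$ of $\mu$ moves. Along either curve, the derivatives of $\Gamma$ have bounded rank and norm, and $\Gamma\succeq\frac{\sigma^2}2\Id$ at the base point. The first four derivatives of the Gaussian density, divided by that density, therefore have bounded $L^2$ norm. By Lemma~\ref{lem:sur} and Cauchy--Schwarz, replacing $G$ by $\chi$ changes the derivatives in question by $O(n^{-2})$.

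Write $\E_\Gamma$ for expectation under $\mathcal N(0,\Gamma)$. We use the Gaussian identity
\begin{equation}\label{eq:heat}
(\E_\Gamma\chi)'=\tfrac12\langle\Gamma',\E_\Gamma\nabla^2\chi\rangle .
\end{equation}
For vectors $w_1,\dots,w_\ell$ of bounded norm, let $w_I$ be the entrywise product of those indexed by $I$. The chain rule gives a sum over partitions $\mathcal A$ of $\{1,\dots,\ell\}$:
\begin{equation}\label{eq:chain}
\nabla^\ell\chi[w_1,\dots,w_\ell]=\sum_{\mathcal A}n^{-|\mathcal A|/2}\,\nabla^{|\mathcal A|}\Psi(U)[L_I:I\in\mathcal A],
\qquad L_I=\sum_kh^{(|I|)}(\mu_k)(w_I)_k .
\end{equation}
Boundedness, Gaussian concentration and evenness of $h$ give, respectively,
\begin{equation}\label{eq:L}
\|L_I\|_2\le C\|w_I\|_1,\qquad
\|L_I-\E_\Gamma L_I\|_{L^{16}}\le C\|w_I\|_2,\qquad
\E_\Gamma L_I=0\ \text{ for odd }|I|.
\end{equation}
Thus every $L_I$ is bounded in $L^{16}$, and \eqref{eq:chain} has expectation $O(n^{-1/2})$ for $\ell\le8$. Repeated use of \eqref{eq:heat} proves (a).

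For (b), discard the rows and columns that contain an entry $\pm1$, and call what remains the \emph{block}. It is orthogonal and contains $(i,j)$, so $a\ge n^{-1/2}$. All vectors below are supported in the block. Let $q_l$ be the columns of $Q$. Along \eqref{eq:curve}, for $l\ne j$,
\[
\dot q_l=-\frac{r_lq_j}{\sqrt{1-a^2}},\qquad \ddot q_l=-\frac{r_le_i}{(1-a^2)^{3/2}},\qquad
\Gamma=\big(\tfrac{\sigma^2}2+b_j\big)\Id+\sum_{l\ne j}(b_l-b_j)q_lq_l^T .
\]
Hence $\dot\Gamma=-(q_jw^T+wq_j^T)$ and $\ddot\Gamma=\sum_{l\ne j}(b_l-b_j)V_l$, where
\[
w=\frac{\sum_l(b_l-b_j)r_lq_l}{\sqrt{1-a^2}},\qquad
V_l=\frac{2r_l^2q_jq_j^T}{1-a^2}-\frac{r_l(q_le_i^T+e_iq_l^T)}{(1-a^2)^{3/2}} .
\]
Note that $\|w\|_2\le2$. Let $\Gamma_l$ be the random covariance in which $b_l$ is uniform on $[0,1]$, $b_j=1-b_l$, and $s-1$ uniformly chosen other indices are active. Put $T_\Gamma=\E_\Gamma\nabla^4\chi$. Apply \eqref{eq:heat} twice. In the term with $\ddot\Gamma$, interpolate between $(b_l,b_j)=(0,1)$ and $(1,0)$, and apply \eqref{eq:heat} once more. This yields
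\begin{equation}\label{eq:fourth}
\frac{d^2}{da^2}\E\chi=\E\,T_\Gamma[q_j,q_j,w,w]+\frac\kappa4\sum_{l\ne j}\E\,T_{\Gamma_l}[q_lq_l^T-q_jq_j^T,V_l].
\end{equation}

The same formula applies to $\|\mu\|_2^4/8$, whose expectation is constant along the curve. Its fourth derivative is
\[
T_0[w_1,w_2,w_3,w_4]=\langle w_1,w_2\rangle\langle w_3,w_4\rangle+\langle w_1,w_3\rangle\langle w_2,w_4\rangle+\langle w_1,w_4\rangle\langle w_2,w_3\rangle .
\]
We may therefore subtract one deterministic multiple of $T_0$ from every tensor in \eqref{eq:fourth} without changing the sum.

Expanding \eqref{eq:fourth} gives two kinds of terms. In the first kind, $w_1=w_2$ is a column of the block and $w_3=w_4$ has bounded norm. Their coefficients have total magnitude $O(1)$, and for them we set $\vartheta=1$. In the second kind, $w_1,w_2,w_3$ are columns of the block and $w_4=e_i$. Their coefficients have total magnitude $O(\sum_l|r_l|)=O(\sqrt n)$, and for them we set $\vartheta=a$.

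We need two facts, valid for $\Gamma$ and for every $\Gamma_l$:
\begin{equation}\label{eq:facts}
\E|U_1|\le C,\qquad
\E\max_{k\text{ in the block}}\big|\Gamma_{kk}-\tfrac{\sigma^2}2-\theta\big|\le Ca\sqrt{\log n}.
\end{equation}
The first follows from Lemma~\ref{lem:sur}. For $\Gamma_l$, condition on $(b_l,b_j)=(1,0)$, which has probability $\kappa\ge c$, and note that rescaling two coefficients moves $\mu$ by $O(1)$ in $L^2$. For the second, the mean of $\Gamma_{kk}$ is $\sigma^2/2+\theta+O(a^2)$ and $\sum_lQ_{kl}^4\le a^2$. Hoeffding's bound applies because the support indicators are negatively associated \cite{jp}.

We now estimate the expectations of the terms in \eqref{eq:chain} with $\ell=4$, using \eqref{eq:L} and \eqref{eq:facts}.
\begin{itemize}
\item The partition with one part contributes $O(n^{-1/2}a^2\vartheta)$, since $\|w_I\|_1\le Ca^2\vartheta$.
\item Parts of sizes $3$ and $1$ contribute $O(n^{-1}a\vartheta)$, since both factors are centered and the larger part has $\|w_I\|_2\le Ca\vartheta$.
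\item Three or four parts contribute $O(n^{-7/4})$, since only $\mathcal E$ is then differentiated.
\item For two pairs $I,I'$ we have $\|w_I\|_1\|w_{I'}\|_1\le C\vartheta$, so $\mathcal E$ contributes $O(n^{-5/4}\vartheta)$. The remaining term is $(n\rho)^{-1}\E[(L_I)_1(L_{I'})_1]$.
\end{itemize}
In that last term, the conditional covariance is at most $C\|w_I\|_2\|w_{I'}\|_2\le Ca\vartheta$. The conditional mean of $(L_I)_1$ is $\sum_k\beta(\Gamma_{kk})(w_I)_k$, where $\beta(v)=\E\pi_\tau''(\sqrt vg)$ is bounded and Lipschitz. By \eqref{eq:facts}, we may replace each $\beta(\Gamma_{kk})$ by $\beta_0=\beta(\sigma^2/2+\theta)$ at a total cost of $O(n^{-1}a\vartheta\sqrt{\log n})$. Thus, for both kinds of terms,
\[
\Big|\E\Big(T-\frac{\beta_0^2}{n\rho}T_0\Big)[w_1,\dots,w_4]\Big|
\le C\vartheta\Big(\frac{a^2}{\sqrt n}+\frac{a\sqrt{\log n}}n+n^{-5/4}\Big)+Cn^{-7/4}.
\]
Summing with the coefficients above bounds \eqref{eq:fourth} by
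\[
C\big(a^3+a^2\sqrt{\log n/n}+an^{-3/4}+n^{-5/4}\big)\le Cn^{-1/6}a^2. \qedhere
\]
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:land}]
Let $Q_{ij}=a\in(0,1)$ have the largest magnitude in its row and column, and let $\tau=\tau(Q)$. This threshold is admissible along the whole pivot geodesic. Changing $\alpha$ to $-\alpha$ changes the signs of row $i$ and column $j$, so $R_\tau$ is even in $\alpha$. Taylor's formula at $\alpha=0$ and Lemma~\ref{lem:comp}(a) give
\[
|\partial_\alpha^2R_\tau-\cot\alpha\,\partial_\alpha R_\tau|\le Cn^{-1/2}\sin^2\alpha\qquad(0<\alpha\le\pi/2).
\]
Hence $|\ddot R_\tau|\le Cn^{-1/2}$. Together with Lemmas~\ref{lem:sep} and~\ref{lem:comp}(b), this proves
\begin{equation}\label{eq:key}
\ddot F\ge ca^2\quad\text{if $a\ge n^{-1/5}$, or if the hypothesis of Lemma~\ref{lem:comp}(b) holds.}
\end{equation}
If $Q\notin\cB$, take as pivot an entry of largest magnitude among those different from $\pm1$. One of the two cases of \eqref{eq:key} applies. At a critical point, \eqref{eq:angle} then gives $\partial_\alpha^2F>0$.

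Invariance under conjugation by $\cB$ shows that $\Id$ is critical and that its Hessian is a multiple of the identity. Along a rotation of two coordinates, \eqref{eq:swap} gives
\[
\partial_\alpha^2F_\tau=-4\kappa\big(\phi'(\sigma^2+1)-\phi'(\sigma^2)\big)\le-c .
\]
By Lemma~\ref{lem:comp}(a), the Hessian of $F$ is at most $-c$ at $\Id$, and hence at every point of $\cB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glob}]
We first show that $M$ is well conditioned on $O(n)$. Let $\tau=\tau(Q)$ and $M_\tau=\frac12\nabla F_\tau$. Lemma~\ref{lem:comp}(a), with $A$ of rank one, gives
\begin{equation}\label{eq:M}
\|M-M_\tau\|_2\le Cn^{-1/2},\qquad\text{where}\quad (M_\tau)_{kl}=Q_{kl}\big(\sigma^2\E\phi'(v_k)+m_{kl}\big).
\end{equation}
Direct maximization over $v$ shows that $p'\le1/(2\tau)$ and $\phi''\le2/\tau$. The first bound gives $p(\sigma^2)\ge\theta(1-1/(2\tau))$. Write $M_\tau=\Lambda Q+E$, with $\Lambda$ diagonal and
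\[
\Lambda_{kk}=\sigma^2\E\phi'(v_k)+\min_lm_{kl}\ge\sigma^2\phi'(\sigma^2)\ge\tau p(\sigma^2)\ge11.5\,\theta .
\]
By \eqref{eq:swap}, $|E_{kl}|\le\theta Q_{kl}^2/6$. The row and column sums then give $\|E\|_2\le\theta/6$. Therefore
\begin{equation}\label{eq:cond}
\sym(Q^TM)\succeq11\theta\,\Id,\qquad\|M\|_2\le C .
\end{equation}
So $\Phi$ is analytic on $O(n)$, and its fixed points are the critical points of $F$.

Put $\delta(Q)=\|\Phi(Q)-Q\|_F$. For every matrix $X$ and every $Q\in O(n)$,
\begin{equation}\label{eq:polar}
2\langle X,\polar(X)-Q\rangle\ge\sigma_{\min}(X)\|\polar(X)-Q\|_F^2 .
\end{equation}
With \eqref{eq:conv}, this gives $F(\Phi(Q))-F(Q)\ge c\,\delta(Q)^2$. Moreover, $\skw(Q^TM)=\skw((Q-\Phi(Q))^TM)$, so the gradient has norm at most $C\delta(Q)$. For an analytic function on a compact manifold, these two inequalities imply that every trajectory converges to a single critical point, by the \L ojasiewicz argument \cite{ama}.

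We exclude limits outside $\cB$ as in \cite{lee}. At such a fixed point, \eqref{eq:jac} and Theorem~\ref{thm:land} show that $D\Phi$ is invertible and has an eigenvalue greater than one. By the center-stable manifold theorem \cite[Thm.~III.7]{shub}, the points whose trajectories stay in a small neighborhood of it form a null set. Countably many such neighborhoods cover all these fixed points.

The Jacobian determinant of $\Phi$ is analytic. It is nonzero on $\cB$, which meets both components of $O(n)$, so it is nonzero almost everywhere. Thus preimages of null sets under $\Phi$ are null, and Haar-almost every trajectory converges to a point of $\cB$. Since $\nabla^2F\succ0$, the map $M$ is a local diffeomorphism on invertible matrices. The same conclusion follows for Lebesgue-almost every $Q^0$.

At a point of $\cB$, symmetry makes $\cS$ and $\cH$ scalar. The Hessian bound and \eqref{eq:cond} give $0\prec D\Phi\preceq1-c$, which proves the rate. Since the second derivatives of $\Phi$ are $n^{O(1)}$, there is also $r_0\ge n^{-O(1)}$ such that
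\begin{equation}\label{eq:contr}
\|\Phi(Q)-\Pi\|_F\le(1-c)\|Q-\Pi\|_F\qquad(\Pi\in\cB,\ \|Q-\Pi\|_F\le r_0).
\end{equation}

Finally, the sample versions of $F$ are convex and converge pointwise to $F$ almost surely. The sample versions of $2M$ are their subgradients. By \cite[Thm.~24.5]{rock}, these converge to $2M$ uniformly on $O(n)\cup\{Q^0\}$. Hence the sample iteration maps converge uniformly to $\Phi$ there. This controls any fixed number of iterations, and \eqref{eq:contr} controls all later ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
In this proof, $\lesssim$ and $\gtrsim$ hide factors $n^{O(1)}$ with absolute exponents. We take $C_*$ so large that all such factors are at most $N^{0.001}$.

The iteration is $Q^{t+1}=\polar(M(Q^t)+\Xi_t)$. Given the past, $\Xi_t$ is a centered average of $N$ independent matrices. Every fixed moment of these matrices is $n^{O(1)}$. By the Marcinkiewicz--Zygmund and Markov inequalities, with probability at least $1-1/N$,
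\begin{equation}\label{eq:noise}
\|\Xi_t\|_F\le N^{-0.499}\qquad(t<2N).
\end{equation}
On this event, \eqref{eq:conv} and \eqref{eq:polar} give
\[
F(Q^{t+1})-F(Q^t)\ge c\,\delta(Q^t)^2-C\|\Xi_t\|_F^2 .
\]
Call $t$ \emph{active} if $\delta(Q^t)>N^{-0.4}$. The number of active times $t<N$ is then $\lesssim N^{0.802}$. Divide these $N$ iterations into epochs of length $L_0=\lceil N^{0.13}\rceil$. Call an epoch \emph{quiet} if it has no active time and the bound in \eqref{eq:noise} holds throughout it. On the event \eqref{eq:noise}, at least half of the epochs are quiet.

We claim that an epoch starting farther than $r_0$ from $\cB$ is quiet with conditional probability at most $N^{-0.02}$. Given the claim, Markov's inequality shows that the iterates come within $r_0$ of $\cB$ before time $N$, except with probability $2N^{-0.02}+1/N$. Then \eqref{eq:contr} and \eqref{eq:noise} finish the proof. To prove the claim, number the times of the epoch from $0$. Let $Q$ be its starting point, where we may assume $\delta(Q)\le N^{-0.4}$.

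\emph{An unstable direction.} Let $\varepsilon=r_0^2n^{-k_0}$, with $k_0$ a large absolute constant. Call an entry \emph{large} if its square exceeds $1-\varepsilon$. Some row has no large entry, since otherwise $Q$ would be within $\sqrt{2n\varepsilon}$ of $\cB$. So the largest magnitude $a$ among the other entries is at least $n^{-1/2}$, and it is the largest in its row and column.

If $a\ge n^{-1/5}$, then \eqref{eq:angle} and \eqref{eq:key} give $\partial_\alpha^2F\ge ca^2\varepsilon-C\varepsilon^{-1/2}N^{-0.4}$. Otherwise, round the large entries to $\pm1$, clear their rows and columns, and replace the remaining block by its polar factor. This moves $Q$ by at most $C\sqrt{n\varepsilon}$, to a matrix that satisfies the hypothesis of Lemma~\ref{lem:comp}(b). Apply \eqref{eq:angle} and \eqref{eq:key} there, and return to $Q$ using the bounds on the derivatives of $F$.

In both cases the Hessian at $Q$ has an eigenvalue $\gtrsim1$. Hence there is a skew matrix $B$ with $\|B\|_F=1$ and $\cH B=(1+\gamma)\cS B$, where $1\lesssim\gamma\lesssim1$.

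\emph{Linearization.} Let $T$ be the first time that is active, or that follows a violation of \eqref{eq:noise}, or that equals $L_0$. For $t<T$, write $Q^t=Qe^{A_t}$, with $\|A_t\|_F\le CN^{-0.27}$. Let $B_0=\skw(Q^TM(Q))$. If \eqref{eq:noise} holds at time $t$, expanding the equation $\skw((Q^{t+1})^T(M(Q^t)+\Xi_t))=0$ gives
\[
\cS A_{t+1}=B_0+\cH A_t+\skw(Q^T\Xi_t)+O(n^{O(1)}N^{-0.54}).
\]
Put $y_t=\langle B,\cS A_t+B_0/\gamma\rangle$ and $\xi_t=\langle QB,\Xi_t\rangle$. Then
\begin{equation}\label{eq:rec}
y_{t+1}=(1+\gamma)y_t+\xi_t+\varepsilon_t,\qquad|\varepsilon_t|\lesssim N^{-0.54}.
\end{equation}
If \eqref{eq:noise} fails at time $t$, define $y_{t+1}$ by \eqref{eq:rec} with $\varepsilon_t=0$. The same expansion with $\Xi_t=0$ shows that $|y_t|\lesssim N^{-0.4}$ for $t<T$. Since $\E\max_{t<L_0}|\xi_t|\lesssim\sqrt{L_0/N}$, we also have $\E|y_T|\lesssim N^{-0.4}$.

\emph{The sampling error does not degenerate.} The variable $\xi_t$ is a centered average of copies of $H_s(Y)^T\widetilde BY$, where $Y=Q^tx$ and $\widetilde B=QB(Q^t)^T$. The matrix $\widetilde B$ has unit norm and is within $CN^{-0.27}$ of a skew matrix. So $|\widetilde B_{kl}|\ge1/(2n)$ for some $k\ne l$.

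Condition on $z$ and on the coordinates of $Y$ other than $k,l$. With probability at least $1/2$, the conditional means of $Y_k,Y_l$ are bounded by $C$, and the $(s-1)$th largest of the other magnitudes lies in $[c,C]$. On the rectangle $(C,C+1)\times(-c,c)$, the pair $(Y_k,Y_l)$ then has density bounded below. On this rectangle the selected set is constant, contains $k$, and omits $l$. The summand is thus a quadratic polynomial there, in which $Y_kY_l$ has coefficient $\widetilde B_{kl}$. Its variance is therefore at least $c/n^2$.

Writing $\E_t$ for expectation given the past, we obtain $\E_t\xi_t^2\gtrsim N^{-1}$ and $\E_t\xi_t^4\lesssim N^{-2}$. H\"older's inequality gives $\E_t|\xi_t|\gtrsim N^{-1/2}$.

\emph{Escape.} Since $\xi_t$ is centered,
\[
\E_t|(1+\gamma)y_t+\xi_t|\ge\max\big\{(1+\gamma)|y_t|,\tfrac12\E_t|\xi_t|\big\}\ge|y_t|+\tfrac14\min(\gamma,1)\,\E_t|\xi_t| .
\]
By \eqref{eq:rec}, $|y_t|$ has drift $\gtrsim N^{-1/2}$ before time $T$. Optional stopping gives $\E T\lesssim N^{0.1}$. A quiet epoch has $T=L_0$, and this has probability $\lesssim N^{-0.03}$. The claim follows.
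\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
We use the classical circulant weighing matrix of order $7$ and weight $4$ \cite{gs}. Index coordinates by $\mathbb Z_7$, and let $V\in O(7)$ be circulant with first row $\frac12(-1,1,1,0,1,0,0)$.

\emph{Rigidity.} We show that a tangent vector $\Delta$ at $V$ that vanishes off the support of $V$ is zero. Write $\Delta_{kl}=V_{kl}X_{kl}$ on the support. Any two rows of $V$ overlap in exactly two positions, and so do any two columns. If rows $k,k'$ overlap in columns $l,l'$, differentiating the two orthogonality relations gives
\[
X_{kl}+X_{k'l}=X_{kl'}+X_{k'l'},\qquad X_{kl}+X_{kl'}=X_{k'l}+X_{k'l'} .
\]
Hence opposite corners of this rectangle agree. Take rows $k,k+d$ and columns $k+d,k+2d$, with $d\in\{1,2,4\}$. This gives $X_{k,k+d}=X_{k+d,k+2d}$ and $X_{k,k+2d}=X_{k+d,k+d}$. So $X$ is constant, and the row norms force $X=0$.

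Let $Q_0=V\oplus\Id_{n-7}$. It follows that every tangent vector at $Q_0$ satisfies $\|\Delta\|_F\le C_1\|\Delta_{\rm off}\|_F$, where $\Delta_{\rm off}$ is its part off the support and $C_1$ is absolute.

\emph{The fixed-threshold Hessian.} Let $\tau=\tau(Q_0)$. In each row of $Q_0$, the numbers $m_{kl}$ take one value on the support and another off it. By \eqref{eq:M}, $Q_0^TM_\tau(Q_0)$ is diagonal with entries at least $c$, so $Q_0$ is critical for $F_\tau$. Let $d_k$ be the value on the support minus the value off it. In \eqref{eq:swap} we have $\Prob(\Omega=0)\ge1-3\theta\ge1/4$, and so
\[
d_k\ge\tfrac\kappa4\big(\phi'(1/4)-\phi'(\sigma^2)\big).
\]
Since $\tau>\sigma^2$, we have $\phi'(\sigma^2)\le\E[g^2\mathbf 1_{g^2>1}]<0.81$. On the other hand, $\phi'(1/4)\to1$ as $\tau\to0$.

Along a geodesic with velocity $\Delta$, the derivative $v_k'$ vanishes unless $v_k\ge1/4$. In that case $\phi''(v_k)\le13\tau^{3/2}$. Cauchy--Schwarz gives $\E(v_k')^2\le4\theta\|\Delta_{(k,\cdot)}\|_2^2$. Since the row norms are constant, the second derivative is
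\[
-2\sum_kd_k\|(\Delta_{\rm off})_{(k,\cdot)}\|_2^2+\sum_k\E[\phi''(v_k)(v_k')^2]\le-c\|\Delta\|_F^2,
\]
provided $\tau\le\tau_1$, for a small absolute constant $\tau_1$.

To verify this condition, evaluate $p$ at the threshold $\tau_1$. For $c_*\le1$ we have $\sigma\le1$, and
\[
\frac1n\sum_k\E p(v_k)\le\frac7n+p(\sigma^2)+\theta p(2)\le\frac7n+e^{-\tau_1\zeta_\theta/(2c_*)}+\theta p(2).
\]
Here $p(2)<1$ is absolute, and $\zeta_\theta$ is at least an absolute multiple of $\log(1/\theta)$. For small absolute $c_*$ and large $n$, the right side is less than $\theta$. Hence $\tau(Q_0)\le\tau_1$.

\emph{Passing to $F$.} On the submanifold $O(7)\oplus\Id_{n-7}$, the derivatives of $F_\tau$ up to order three are bounded by $C$. By Lemma~\ref{lem:comp}(a), the gradient and Hessian of $R_\tau$ there are $O(n^{-1/2})$. So the restriction of $F$ has a critical point $Q_1$ within $Cn^{-1/2}$ of $Q_0$.

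Conjugation by a sign change of any of the last $n-7$ coordinates fixes $Q_1$ and preserves $F$. Thus $Q_1$ is critical on $O(n)$, and its Hessian is block diagonal. The blocks correspond to rotations within the first seven coordinates, rotations coupling these with one other coordinate, and rotations of two other coordinates. Each block involves at most eight coordinates. On each block, Lemma~\ref{lem:comp}(a) shows that the Hessian is within $Cn^{-1/2}$ of the Hessian of $F_\tau$ at $Q_0$. It is therefore negative definite.

By \eqref{eq:M}, which does not use $(A_4)$, we also have $Q_1^TM(Q_1)\succ0$. So $Q_1$ is a fixed point, and \eqref{eq:jac} places the spectrum of $D\Phi$ in $(0,1)$. Thus $Q_1$ is attracting. Its distance from $\cB$ is at least $\sqrt7-Cn^{-1/2}\ge2$.
\end{proof}

\section{Conclusion}

For Gaussian coefficients at linear sparsity, the robustness of Algorithm~1 to its initialization is governed by $\sigma^2\log(n/s)$. When this quantity is large, the expected objective has no spurious minima and the unmodified algorithm converges globally. When it is small, attracting spurious minima exist. The positive results also apply to clean data, since one can add the noise before running the algorithm.

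Several limitations remain. The global regime has a low overall signal-to-noise ratio, and the constants on the two sides of the transition do not match. The polynomial bound uses fresh samples, whereas the guarantee for a fixed data set is asymptotic in $N$. Finally, Theorem~\ref{thm:trap} does not say how likely a random start is to reach a spurious minimum, so the success rate in noiseless experiments such as those of \cite{rmn18} is not determined here.

\end{document}
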